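# Competition for Ephemeral Relays at Every Hop: Two Packets on a Long Route

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naveen, Altman and Kumar studied two forwarders that compete for a next-hop relay. They found numerically that, at moderate separation, little is lost by a *simple policy* that ignores the competitor. The two packets, however, travel on to the same sink and can meet again. We chain their game along a route of $M$ hops, with both hop counts known to both forwarders. We ask how the *cost of competition*, the total cost in excess of that of two lone packets, grows with $M$.

Suppose the rewards are i.i.d. and atomless, with a smooth positive density near the threshold of the simple policy. Then the simple policy costs order $\sqrt M$, while the cooperative optimum costs $(1+o(1))\ln M/(2h)$, where $h$ is a hazard rate. Every stationary Nash equilibrium costs asymptotically at least $4/3$ times the optimum. If one forwarder wins all contentions, the ratio tends to $2$.

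Our main result concerns fair contention, when each forwarder sees only its own reward and conflicts are sufficiently rare. The equilibrium is then unique, and the ratio tends to exactly $4/3$. In contrast, if the rewards are bounded away from the threshold, no policy pair improves on the order $\sqrt M$.

## I. Introduction

This paper is about two packets that cross a sleep-wake cycling network together. At each hop a packet waits for a relay to wake up, and trades delay against the reward that the relay offers. Naveen, Altman and Kumar [1] modeled a single hop as a stochastic game and described its Nash equilibrium policy pairs (NEPPs). Their main numerical insight was that moderately separated forwarders may as well ignore each other. Their end-to-end simulations accordingly used only this simple policy.

***The End-to-End Question:*** In the one-hop game, a forwarder that obtains a relay disappears. On a route it has only moved one hop ahead, and the loser may catch up. Forwarders that anticipate this have a reason to change their thresholds *even when they have no relay in common*: the leader can hurry and the follower can be more selective. How much does this save, and how much of the saving do selfish forwarders realize?

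***Outline and Contributions:*** Sections II–IV give the model, an example and related work. Section V derives the cost recursions. For a reward law that is atomless and smooth near the threshold (Assumption 1), we then prove the following.

- Every NEPP has cost of competition at least $(\frac{2}{3h}-o(1))\ln M$, whatever the contention probabilities (Theorem 1).
- If one forwarder always wins, every NEPP costs $(\frac1h+o(1))\ln M$ (Theorem 2).
- With fair contention, partial observation and a small conflict probability, the NEPP is unique and costs $(\frac{2}{3h}+o(1))\ln M$ (Theorem 3).
- The cooperative optimum costs $(\frac1{2h}+o(1))\ln M$, and the simple policy costs order $\sqrt M$ (Theorem 4).

Thus cooperation, fair contention and priority stand in the ratio $1:\frac43:2$. Within the stated assumptions, this ratio depends neither on the reward law nor on the overlap of the forwarding regions. Theorem 5 shows that the logarithmic behavior disappears if no rewards lie near the threshold.

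All these costs are of lower order than the total delay, which is linear in $M$. The longer proofs are in the appendices.

## II. System Model

Each of two packets must make $M$ hops. The *forwarder* $\mathscr F_\rho$, $\rho=1,2$, is the player who acts for packet $\rho$ at all its hops. It sees relays wake up according to a Poisson process of rate $1/\tau$. Their rewards are i.i.d. copies of $R\in[-\infty,\infty)$, where $\mathbb E R^+<\infty$ and $\mathbb P(R>-\infty)>0$.

Packets at different hops see independent relay streams. Packets at the same hop share a fraction $\varepsilon\in(0,1]$ of their relays. That is, there are two private streams of rate $(1-\varepsilon)/\tau$ and a shared stream of rate $\varepsilon/\tau$, all independent. A shared relay offers independent rewards to the two forwarders, as in the independence condition of [1].

***Actions and Observations:*** On seeing a relay, a forwarder stops or continues. If it alone stops, it collects the reward and its packet advances one hop. If both stop at a shared relay, $\mathscr F_\rho$ gets it with probability $\nu_\rho$, where $\nu_1+\nu_2=1$. Relays cannot be recalled.

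A forwarder sees its own reward and whether the relay is shared. In the partially observable (PO) case it learns nothing more about the relay. In the completely observable (CO) case it also sees the other reward of a shared relay. Results apply to both cases unless stated otherwise.

***States and Policies:*** The state $(m,n)$ lists the hops remaining for the two packets and is known to both forwarders. A *stage* is the time spent in one state. A (stationary) policy maps the state and the current observation to a probability of stopping.

The cost of $\mathscr F_\rho$ is the expectation of its total delay minus $\eta>0$ times its total reward. It is $+\infty$ if the mean delay is infinite.

**Definition 1.** A policy pair is an NEPP if neither forwarder can lower its cost, from any state, by changing its own policy.

***Problem Formulation:*** Let $\alpha$ be the unique solution of $\mathbb E(R-\alpha)^+=\tau/\eta$. This is the threshold of a lone forwarder [1, Lemma 1]. Put $X=\eta(R-\alpha)$, so that $\mathbb EX^+=\tau$. The *simple policy* stops iff $X>0$.

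The *excess cost* $u_\rho$ is the expected delay of packet $\rho$ minus the expected sum of the values $X$ that it collects. It differs from the cost by $\eta\alpha$ per remaining hop. By Wald's identity, a stage of finite mean length contributes to $u_\rho$ the *stage loss*
$$\mathbb E\sum_{\text{relays seen by }\mathscr F_\rho}\big(X^+-X\,\mathbf 1\{\mathscr F_\rho\text{ gets the relay}\}\big).\tag{1}$$
Every term is nonnegative, so $u_\rho\ge0$. A lone packet attains $u_\rho=0$ with the simple policy. The *cost of competition* $W(M)$ is $u_1+u_2$ at the state $(M,M)$.

We use the notation
$$\lambda=\mathbb P(X>0),\quad \mu=\frac\tau\lambda,\quad \chi=\varepsilon\lambda,\quad G(a)=\frac{\mathbb P(X>a)}{\lambda},\quad \Lambda(a)=\int_0^aG .$$
Here $\mu$ is the mean hop delay of a lone packet, and also equals $\mathbb E[X\mid X>0]$. The *conflict probability* $\chi$ is the chance that, at a common hop under the simple policy, a relay wanted by one forwarder is also wanted by the other. The function $\Lambda$ is concave, $G\le1/\lambda$, and $\mathbb E(X-a)^+=\lambda(\mu-\Lambda(a))$.

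**Assumption 1.** $R$ has no atom in $\mathbb R$, and near $\alpha$ it has a positive $C^2$ density.

This is in force everywhere except in Theorem 5. It makes $G$ of class $C^3$ near $0$, with hazard rate $h=-G'(0)>0$. Consequently
$$\Lambda(a)<a\quad(a\neq0),\qquad \Lambda(a)=a-\tfrac h2a^2+O(|a|^3).\tag{2}$$

## III. Geographical Forwarding Example

Consider two parallel routes with equal hop lengths, whose forwarding regions overlap in a fraction $\varepsilon$. Take the reward of [1] that is inversely proportional to the transmit power. Under Rayleigh fading, and with no power cap, $R$ is exponential with some mean $\bar r$.

For $\tau<\eta\bar r$ we have $\mu=\eta\bar r$ and $G(a)=\exp(-a/\mu)$ near $0$. Hence $h=1/\mu$ and $\chi=\varepsilon\tau/\mu$. Our results give:

| Policy pair | $W(M)/\mu$ as $M\to\infty$ |
|---|---|
| Simple | $\frac{2\chi}{2-\chi}\sqrt{M/\pi}$ |
| NEPP, priority | $\ln M$ |
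| NEPP, fair contention (PO, small $\chi$) | $\frac23\ln M$ |
| Cooperative optimum | $\frac12\ln M$ |

The third row applies when the overlap is small. It also applies to every overlap, including $\varepsilon=1$, when $\tau$ is small enough.

## IV. Related Work

***Relay Selection:*** End-to-end forwarding of a lone packet is studied in [2], [3]. The contention rule, the two observation models and the simple policy come from [1], where the reward set is finite. That paper does not analyze equilibria beyond one hop.

***Competitive Stopping:*** Ezra, Feldman and Kupfer [4] show that, when all agents value rewards identically, ranked tie-breaking makes the equilibrium agree with a planner. On a route, priority does worse than a fair coin in the regime of Theorem 3. Gensbittel, Pizarro and Renault [5] obtain a worst-case efficiency ratio of $4/3$ in a two-player selection game. Each of their players stops only once, and their ratio is a bound over reward laws rather than a common limit.

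***Repelling Random Walks:*** Square-root fluctuations in long uncontrolled tandems are classical [6]. The work closest to our equilibrium result is the Dyson game of Carmona, Cerenzia and Palmer [7]. This is an explicitly solvable ergodic game between diffusions. When its singular cost coefficient vanishes and the noise is normalized, its closed-loop and open-loop repulsion parameters are $4/3$ and $2$.

The number $4/3$, and the continuum form of the profile in Lemma 7, therefore already appear in [7]. Our game has a finite horizon and real collisions, and we have no explicit solution for it. Leader and follower also obey different equations. The main work is to show that backward induction selects the balanced profile.

Our two-point estimates use the doubling-of-variables idea of Ishii and Lions [8].

## V. Stochastic Game Formulation

Write $x=m-n$ and $k=m+n$, so that $x\equiv k\pmod 2$. A hop of packet 1 leads to $(x-1,k-1)$, and a hop of packet 2 to $(x+1,k-1)$. Put $w=u_1+u_2$, so that $W(M)=w(0,2M)$. For $k\ge1$ define
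$$Af=\frac{f(x-1,k-1)+f(x+1,k-1)}2,\qquad \nabla f=\frac{f(x-1,k-1)-f(x+1,k-1)}2 .$$

For an NEPP, the simple pair and the cooperative optimum, the excess costs vanish at $|x|=k$, where a packet has arrived. We extend them by zero to $|x|>k$. The recursions below then hold trivially for $|x|\ge k\ge1$.

### A. The Stage Games

**Lemma 1.** In any stage, a forwarder using the simple policy has stage loss at most $\mu$. At a common hop, under any policy pair, the two stage losses add up to at least
$$\kappa_0=\tfrac\varepsilon2\,\mathbb E\min(X_1^+,X_2^+)>0,$$
where $X_1,X_2$ are independent copies of $X$.

*Proof:* Under the simple policy the stage ends no later than the forwarder's first relay with $X>0$. Only that relay can contribute to (1), and its mean value is $\mu$.

At a common hop, the first relay is shared with probability $\varepsilon/(2-\varepsilon)$. At most one forwarder gets it, so it then contributes at least $\min(X_1^+,X_2^+)$. ∎

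In particular, every NEPP has finite costs.

**Lemma 2.** For an NEPP and $x\ne0$, put $p=\nabla u_1$, $q=\nabla u_2$ and $N_\rho=Au_\rho-u_\rho$. Up to null sets, $\mathscr F_\rho$ stops iff $X>a_\rho$, where $a_1=N_1+p$ and $a_2=N_2-q$. Moreover,
$$\Lambda(a_1)+G(a_2)(N_1-p)=0,\qquad \Lambda(a_2)+G(a_1)(N_2+q)=0.\tag{3}$$
Every solution of (3) has $|N_1|\le|p|$ and $|N_2|\le|q|$. For small $(p,q)$ there is exactly one solution. It is $C^3$ in $(p,q)$, and up to $O(|p|^3+|q|^3)$,
$$N_1=\tfrac h4(p^2+2pq),\qquad N_2=\tfrac h4(q^2+2pq).\tag{4}$$

*Proof:* Stopping costs $\mathscr F_1$ the amount $u_1(x-1,k-1)-X$, and continuing costs $u_1(x,k)$. This gives the threshold $a_1$. Its Bellman equation is
$$\tau-\mathbb E(X-a_1)^++\lambda G(a_2)\big(u_1(x+1,k-1)-u_1(x,k)\big)=0,$$
which is the first equation of (3). The second is obtained in the same way.

If $|N_1|>|p|$, then $a_1$ and $N_1-p$ have the same strict sign, contradicting (3). The argument for $N_2$ is identical. At the origin the Jacobian of (3) in $(N_1,N_2)$ is twice the identity. The implicit function theorem and (2) give the remaining claims. ∎

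### B. Two Comparison Lemmas

In both lemmas $w\geq0$ is a function that vanishes for $|x|\ge k$. Limits are taken along even $k$.

**Lemma 3.** Suppose that $w\le Aw$ for $x\neq0$, and that $w(0,k)\le\max_\pm w(\pm1,k-1)+\kappa$ for some $\kappa>0$.

(a) For $k\ge1$, $w(x,k)\le\kappa k\exp(-x^2/2k)$.

(b) Suppose also that $w=Aw-H(\nabla w)$ for $x\ne0$. Here $H$ is 1-Lipschitz, positive away from $0$, and $H(P)\sim\theta P^2/2$ as $P\to0$, with $\theta>0$. Then $\limsup w(0,k)/\ln k\le1/(2\theta)$.

**Lemma 4.** Let $\theta>0$, and suppose that $w(0,k)\ge\min_\pm w(\pm1,k-1)+\kappa_0$. For $x\neq0$ put $N=Aw-w$ and $P=\nabla w$. Suppose that

(i) $\Lambda(N+P)+\Lambda(N-P)\le0$;

(ii) for each $\theta'>\theta$ there is $\delta>0$ such that $N\le\theta'P^2/2$ whenever $|P|\le\delta$.

Then $\liminf w(0,k)/\ln k\ge1/(2\theta)$.

*Proofs:* See Appendices A and B. ∎

## VI. General Contention and Priority

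**Theorem 1.** For all $\nu_1\in[0,1]$ and $\varepsilon\in(0,1]$, every NEPP satisfies $\liminf W(M)/\ln M\ge 2/(3h)$.

*Proof:* We apply Lemma 4 with $\theta=3h/4$, where $N=N_1+N_2$ and $P=p+q$. Lemma 1 supplies the condition at $x=0$. Adding the equations in (3) gives
$$\Lambda(a_1)+G(a_1)(N+P-a_1)+\Lambda(a_2)+G(a_2)(N-P-a_2)=0.\tag{5}$$
Concavity of $\Lambda$ now yields (i).

For (ii) we may assume $N>0$. Put $c(a)=\Lambda(a)-aG(a)$. This function is positive for $a\ne0$ and does not decrease as $a$ moves away from $0$. By (5),
$$c(a_1)+c(a_2)\le|P|/\lambda .$$
So if $P$ is small, then $a_1$ and $a_2$ are small. By (3), so are $N_1-p$ and $N_2+q$, and hence so are $p$ and $q$. Thus (4) applies and gives
$$N=\tfrac{3h}8P^2-\tfrac h8(p-q)^2+o\big(P^2+(p-q)^2\big).\tag{6}$$
This implies (ii). ∎

**Theorem 2.** If $\nu_1\in\{0,1\}$, an NEPP exists, and every NEPP satisfies $W(M)\sim(\ln M)/h$.

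*Proof:* Let $\nu_1=1$. The simple policy gives $\mathscr F_1$ zero loss in every stage, whatever $\mathscr F_2$ does. Pairing it with a best response, found by backward induction, gives an NEPP. Also, $u_1\equiv0$ in every NEPP.

Hence $w=u_2$. With $w_\pm=w(x\pm1,k-1)$, equation (3) becomes
$$\Lambda(w_+-w)+(w_--w)=0 .$$
Its unique root $w$ is nondecreasing in $w_\pm$ and commutes with adding a constant to both. Therefore $w=Aw-H(\nabla w)$, where $H$ is 1-Lipschitz and $\Lambda(H-P)+H+P=0$.

By (2), $H(P)>0$ for $P\ne0$, and $H(P)\sim hP^2/4$. Lemma 1 gives both conditions at $x=0$, and (5) gives condition (i). Lemmas 3 and 4 now apply with $\theta=h/2$. ∎

*Discussion:* The quantity $N$ is the saving made in one stage by adjusting thresholds. By (6), for a given total stake $P$ the saving is largest when the two stakes are equal. Priority puts the whole stake on one forwarder.

## VII. Fair Contention in the Partially Observable Case

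**Theorem 3.** Consider the PO case with $\nu_1=\nu_2=\frac12$. There is $\chi_0>0$, depending only on $\mu$ and on $G$ in a neighborhood of $0$, with the following property. If $\chi\le\chi_0$, there is an NEPP, unique up to null sets, and
$$W(M)\sim\frac{2}{3h}\ln M .$$

In this section and Appendices C–F, $\chi$ is sufficiently small. Constants in $O(\cdot)$ depend only on $\mu$ and on $G$ near $0$. Multiplying $\tau$ and $\eta$ by $3h/2$ multiplies all costs by that factor, so we may assume $h=2/3$. The claim becomes $W(M)\sim\ln M$. Put
$$\ell=\frac4{\chi\mu},\qquad\delta=\ell^{-1/2}.$$
Thus $\ell$ is large and $\delta$ is small.

**Lemma 5.** At a common hop, suppose that each forwarder's subsequent excess cost is $\bar v-\Delta$ if it hops first, and $\bar v+\Delta$ otherwise. For small $\Delta$ the stage has a unique equilibrium. Both excess costs equal $\bar v+K(\Delta)$, where
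$$K(\Delta)=\ell^{-1}+O(\ell^{-2}+\Delta^2),\qquad K'(\Delta)=O(\ell^{-1}+|\Delta|).$$

*Proof:* See Appendix C. ∎

As long as $p$, $q$ and $\Delta$ stay small, Lemmas 2 and 5 determine the equilibrium level by level. By uniqueness, $u_2(x,k)=u_1(-x,k)$, so it suffices to consider $x\ge0$. Put
$$v=\frac{u_1+u_2}2,\qquad d=\frac{u_1-u_2}2,\qquad P=\nabla v,\qquad D=\nabla d .$$
For $x\ge1$, (4) gives
$$v=Av-\tfrac12P^2+\tfrac16D^2+E_1(P,D),\qquad d=Ad-\tfrac13PD+E_2(P,D).\tag{7}$$
The functions $E_i$ are $O(|P|^3+|D|^3)$, and their first derivatives are $O(P^2+D^2)$. At $x=0$,
$$v(0,k)=v(1,k-1)+K\big(d(1,k-1)\big),\qquad d(0,k)=0.\tag{8}$$

From here on, $0\le x\le y$ have the parity of $k$, and we write
$$r=x+\ell,\qquad s=y+\ell,\qquad \Omega_\gamma(r,s)=s^\gamma(1-r^2/s^2).$$

**Lemma 6.** The construction continues for all $k$, and so yields a unique NEPP. At every level $k$, both $u_\rho$ are nonincreasing in $x\ge0$, and
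$$v(x)-v(y)\le\Phi(r,s):=\tfrac32\ln(s/r)+\tfrac14\Omega_0(r,s),\tag{9}$$
$$|d(x)|\le\delta\big(1-\sqrt{\ell/r}\big),\qquad |d(x)-d(y)|\le3\delta\,\Omega_0(r,s).\tag{10}$$

**Lemma 7.** Equations (7)–(8) have a solution $(v^*,d^*)$ on $x=0,1,2,\dots$ that does not depend on $k$ and vanishes at $0$. It satisfies
$$v^*(x)-v^*(x+1)=\frac{1+O(1/\ell)}{r},\qquad d^*(x)-d^*(x+1)=O(r^{-2}).$$
Moreover, $v^*(x)\sim-\ln x$ as $x\to\infty$.

**Lemma 8.** Let $z=v-v^*$, $e=d-d^*$ and $\gamma=1/10$. There is a constant $C_1$ such that at every level $k\ge1$, with $T_k=C_1k^{-\gamma/2}$,
$$|z(x)-z(y)|\le T_k\Psi(r,s),\qquad\text{where }\Psi=s^\gamma-r^\gamma+\Omega_\gamma,\tag{11}$$
$$|e(x)|\le T_k(r^\gamma-\ell^\gamma),\qquad |e(x)-e(y)|\le3T_k\Omega_\gamma(r,s).\tag{12}$$

*Proofs:* See Appendices D, E and F. ∎

*Proof of Theorem 3:* Existence and uniqueness are in Lemma 6. Let $k=2M$, and let $y$ be the least even integer above $\sqrt k\ln k$.

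For $x\ge1$, Lemma 6 shows that $p$ and $q$ are small and nonnegative. Hence $v\le Av$ by (4), and Lemma 3(a) gives $v(y,k)\to0$. By (11),
$$|z(0,k)-z(y,k)|\le2T_ks^\gamma=o(\ln k).$$
Therefore $v(0,k)=-v^*(y)+o(\ln k)\sim\frac12\ln k$, and $W(M)=2v(0,2M)\sim\ln M$. ∎

*Discussion:* Lemmas 2, 7 and 8 also describe the equilibrium policy. Suppose the gap $x$ is large but $o(\sqrt k)$. In the original units, the follower's threshold on $R$ exceeds $\alpha$ by $(1+o(1))\frac{2}{3\eta hx}$. The leader's threshold lies below $\alpha$ by asymptotically the same amount.

## VIII. Cooperative Case and the Simple Policy

Let $w^*$ be the infimum of $w$ over policy pairs, and put $W^*(M)=w^*(0,2M)$.

**Theorem 4.** For all $\nu_1\in[0,1]$ and $\varepsilon\in(0,1]$, we have $W^*(M)\sim(\ln M)/(2h)$. The simple pair has
$$W(M)=\frac{\chi\mu}{2-\chi}\cdot\frac{2M}{4^M}\binom{2M}{M}\sim\frac{2\chi\mu}{2-\chi}\sqrt{\frac M\pi}.$$

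*Proof:* For $x\ne0$ the cooperative Bellman equation is
$$\Lambda(w^*_--w^*)+\Lambda(w^*_+-w^*)=0.\tag{13}$$
As a function of $w^*$, the left side is positive below $\min w^*_\pm$. From there on it decreases strictly to $-\infty$. As in Theorem 2, the unique root has the form $Aw^*-H(\nabla w^*)$ with $H$ 1-Lipschitz.

Here $\Lambda(H+P)+\Lambda(H-P)=0$. By (2), $H$ is positive away from $0$, and $H(P)\sim hP^2/2$. Lemmas 1, 3 and 4, with $\theta=h$, prove the first claim.

Under the simple pair, a stage with $x\ne0$ has no loss, and each packet is equally likely to hop next. A stage with $x=0$ ends in a conflict with probability
$$\frac{\varepsilon\lambda^2}{2\lambda-\varepsilon\lambda^2}=\frac{\chi}{2-\chi}.$$
The loser then forgoes $\mu$ on average.

Let $S_k$ be a simple symmetric random walk, and put $L(x,k)=\mathbb E|x+S_k|-|x|$. This function is even in $x$, vanishes for $|x|\ge k$, and satisfies $L=AL+\mathbf 1\{x=0\}$. Hence $w=\frac{\chi\mu}{2-\chi}L$. Finally, $\mathbb E|S_{2M}|=2M\binom{2M}M4^{-M}$. ∎

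**Theorem 5.** In place of Assumption 1, suppose that $\mathbb P(|X|<\delta_0)=0$ for some $\delta_0>0$. This holds, for example, for a finite reward set that does not contain $\alpha$. Then $W^*(M)=\Theta(\sqrt M)$.

*Proof:* Lemma 1, equation (13), the monotonicity of its root and the formula for the simple pair do not use Assumption 1. The simple pair gives the upper bound.

Now $\Lambda(a)=a$ for $|a|\le\delta_0$, so $H(P)=0$ for $|P|\le\delta_0$. Since $\mathbb E|x+S_k|$ is even, convex and 1-Lipschitz in $x$, we have $|\nabla L|\le1$. Induction on $k$ gives $w^*\ge\min(\kappa_0,\delta_0)L$. ∎

*Discussion:* These results do not conflict with the experiments in [1]. The simple pair loses order $\chi\mu\sqrt M$, which is negligible on routes much shorter than $\chi^{-2}$ hops. Theorem 5 also shows that quantizing the rewards can remove the logarithmic regime altogether.

## IX. Conclusion

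On a long route with smooth rewards, ignoring a competing packet costs order $\sqrt M$, while small changes of threshold reduce this to order $\ln M$. Selfish forwarders pay asymptotically at least $4/3$ times the cooperative cost of competition. They pay twice that cost under priority. They pay exactly $4/3$ times it under fair contention, in the PO case with small $\chi$.

For a biased coin, and for fair contention with large $\chi$ or complete observation, we have proved only the lower bound. The matching upper bounds, if they hold, and the case of more than two packets remain open.

## References

[1] K. P. Naveen, E. Altman and A. Kumar, "Competitive selection of ephemeral relays in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 35, no. 3, pp. 586–600, 2017; arXiv:1506.06215.

[2] J. Kim, X. Lin and N. B. Shroff, "Optimal anycast technique for delay-sensitive energy-constrained asynchronous sensor networks," *IEEE/ACM Trans. Netw.*, vol. 19, 2011.

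[3] K. P. Naveen and A. Kumar, "Relay selection for geographical forwarding in sleep-wake cycling wireless sensor networks," *IEEE Trans. Mobile Comput.*, vol. 12, 2013.

[4] T. Ezra, M. Feldman and R. Kupfer, "Prophet inequality with competing agents," arXiv:2107.00357.

[5] F. Gensbittel, D. Pizarro and J. Renault, "Competition and recall in selection problems," arXiv:2108.04501.

[6] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, vol. 1, 1991.

[7] R. Carmona, M. Cerenzia and A. Z. Palmer, "The Dyson and Coulomb games," arXiv:1808.02464.

[8] H. Ishii and P.-L. Lions, "Viscosity solutions of fully nonlinear second-order elliptic partial differential equations," *J. Differential Equations*, vol. 83, 1990.

## Appendix A: Proof of Lemma 3

(a) By induction, $w(\cdot,k)\le\kappa k$. The process $w(x+S_j,k-j)$, stopped when $x+S_j=0$, is a submartingale, and $w$ vanishes at level $0$. So $w(x,k)$ is at most $\kappa k$ times the probability of reaching $0$ within $k$ steps. Hoeffding's maximal inequality bounds this probability by $\exp(-x^2/2k)$.

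(b) Let $H_0(P)=\min(H(P),H(-P))$ and $\sigma_0=\kappa$. Since $0\le H_0(P)\le|P|$, we can choose $\sigma_j\in[0,\sigma_{j-1}]$ with
$$\sigma_{j-1}-\sigma_j=2H_0\Big(\frac{\sigma_{j-1}+\sigma_j}2\Big).$$
Positivity of $H_0$ forces $\sigma_j\to0$. Unless the sequence reaches $0$, we have $1/\sigma_j-1/\sigma_{j-1}\to\theta$. In either case $\sum_{j<y}\sigma_j\le(1/\theta+o(1))\ln y$.

Fix a large $\bar k$. Put $y=\lceil\sqrt{\bar k}\ln\bar k\rceil$ and $B(x)=1+\sum_{|x|\le j<y}\sigma_j$. We show by induction on $k\le\bar k$ that $w(x,k)\le B(x)$ for $|x|\le y$.

At $|x|=y$ this follows from (a). At $x=0$ it follows from $B(0)=B(1)+\kappa$. Elsewhere the recursion is monotone because $H$ is 1-Lipschitz, so $w\le AB-H(\nabla B)\le B$. Hence
$$w(0,\bar k)\le B(0)\le\Big(\frac1{2\theta}+o(1)\Big)\ln\bar k.\qquad∎$$

## Appendix B: Proof of Lemma 4

Fix $\theta'>\theta$, take $\delta\le1/\theta'$ as in (ii), and put $c=\lambda\Lambda(\delta)\in(0,\delta]$.

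We first show that $N\le|P|-c$ when $|P|\ge\delta$. This is clear if $N\le0$. Otherwise (i) gives $-\Lambda(N-|P|)\ge\Lambda(\delta)$, and $G\le1/\lambda$ gives the claim. Together with (ii), it follows that
$$N\le\tfrac{\theta'}2Q^2+|P-Q|\qquad\text{for all }|Q|\le c .$$
If $w\ge B$ at both successors of a state with $x\neq 0$, then $Aw\ge AB+|\nabla w-\nabla B|$. If also $|\nabla B|\le c$, we obtain
$$w\ge AB-\tfrac{\theta'}2(\nabla B)^2.\tag{14}$$

Choose $0<b<1/\theta'$, then $\zeta>0$ with $\zeta^2<(1-\theta'b)/2$, and then a large $\ell_0$. With $r=|x|+\ell_0$, put
$$B(x,k)=b\ln(\zeta\sqrt k/r).$$
We prove $w\ge B$ by induction on $k\ge1$. There is nothing to prove where $B\le0$, which includes $k=1$. Elsewhere $r\le\zeta\sqrt k$, so
$$B(x,k)-B(x,k-1)\le b/k\le b\zeta^2/r^2 .$$
For $x\ne0$, (14) then gives
$$w-B\ge\frac b{r^2}\Big(\frac{1-\theta'b}2-\zeta^2\Big)-O(r^{-4})\ge0 .$$
For $x=0$, use $B(0,k)-B(1,k-1)=O(1/\ell_0)\le\kappa_0$.

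Thus $\liminf w(0,k)/\ln k\ge b/2$. Let $b\uparrow1/\theta'$ and $\theta'\downarrow\theta$. ∎

## Appendix C: Proof of Lemma 5

In a stage equilibrium, write a forwarder's excess cost as $\bar v+c$. Put $a=-\Delta-c$ and $b=\Delta-c$. A tilde denotes the same quantity for the opponent.

***A Preliminary Bound:*** By (1), $c\ge-|\Delta|$. Suppose the forwarder deviates to the simple policy for this stage. It can lose only at a shared relay where the opponent stops. The expected number of these is at most $\min(1,\varepsilon/\lambda)$.

In the PO case its reward is independent of the opponent's action, so each such relay contributes $\tau/2$ on average. Hence
$$c\le|\Delta|+\tfrac\mu2\min(\lambda,\varepsilon)\le|\Delta|+\tfrac\mu2\sqrt\chi .$$

***The Equations:*** The threshold at a private relay is $a$. At a shared relay, suppose the opponent stops with probability $\sigma$. The cost of stopping minus the cost of continuing is
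$$(1-\tfrac\sigma2)(a-X)-\tfrac\sigma2b .$$
So the forwarder uses a threshold $\phi=a-\lambda\psi$, where
$$\psi\,\big(2-\lambda G(\tilde\phi)\big)=b\,G(\tilde\phi).\tag{15}$$
Since $|\phi-a|\le|b|$, the preliminary bound shows that $c$, $\phi$ and $\psi$ are small in every equilibrium.

The Bellman equation, divided by $\lambda$, is
$$(1-\varepsilon)\big[\Lambda(a)+G(\tilde a)b\big]+\varepsilon\big[\Lambda(\phi)+G(\tilde\phi)b\big]+\tfrac\chi2G(\tilde\phi)\big(\mu-\Lambda(\phi)\big)=0 .$$
Equivalently,
$$\Lambda(a)+G(\tilde a)b+\chi F=0,\tag{16}$$
where
$$F=\tfrac12G(\tilde\phi)(\mu-\Lambda(\phi))-\psi\int_0^1G(a-t\lambda\psi)\,dt-b\tilde\psi\int_0^1G'(\tilde a-t\lambda\tilde\psi)\,dt .$$

***Solution:*** Equations (15)–(16) for the two forwarders form a $C^2$ system in $(c,\tilde c,\psi,\tilde\psi)$, with parameters $(\Delta,\chi,\lambda)$. At $\Delta=\chi=0$ the origin solves it. The Jacobian there is triangular, with diagonal $(-2,-2,2-\lambda,2-\lambda)$.

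The implicit function theorem applies uniformly in $\lambda\in[0,1]$ and gives a unique small solution. By uniqueness this solution is symmetric. Its thresholds are mutual best responses because they satisfy both Bellman equations.

The linear part of (16) is $-2c+\chi\mu/2$. Taylor's formula in $(\Delta,\chi)$ now gives both estimates for $K=c$. ∎

## Appendix D: Proof of Lemma 6

***Calculations Also Used in Appendix F:*** If $\xi=\pm1$ has mean $b$, then
$$Af-b\nabla f=\mathbb Ef(x+\xi,k-1).$$
For $x<y$ we use independent signs $\xi,\xi'$ with means $b=O(1/r)$ and $b'=O(1/s)$. Since $y-x\ge2$, we always have $x+\xi\le y+\xi'$.

Let $F$ be $\Phi$ (with $\gamma=0$), $\Omega_\gamma$ or $\Psi$. Taylor's formula gives
$$\mathbb EF(r+\xi,s+\xi')=F+\mathcal LF+O(r^{\gamma-3}),\qquad\mathcal LF=\tfrac12(F_{rr}+F_{ss})+bF_r+b'F_s .$$
With $t=r/s$,
$$2\mathcal L\Omega_\gamma=s^{\gamma-2}\big[\gamma(\gamma-1+2sb')-2(1+2rb)-(2-\gamma)(3-\gamma-2sb')t^2\big].$$
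Hence, for $\gamma\in\{0,0.1\}$ and $rb,\,sb'\in[0,1.55]$,
$$\mathcal L\Omega_\gamma\le-0.7\,s^{\gamma-2}.\tag{17}$$

***Induction:*** The claims hold at level $0$. Assume them at level $k-1$. At level $k$ we then have
$$0\le P\le\frac{2+O(1/\ell)}r,\qquad D=O(\delta/r),\qquad\Delta=O(\delta/\ell).\tag{18}$$
Here $\Delta=d(1,k-1)$ for even $k$. So Lemmas 2 and 5 apply and determine level $k$ uniquely. The resulting thresholds satisfy both Bellman equations, and hence form an equilibrium.

***Monotonicity:*** For $x\ge1$, Lemma 2 places $u_\rho(x,k)$ between its two successor values. Also $K(\Delta)\ge|\Delta|$, so $u_\rho(0,k)\ge u_\rho(1,k-1)$. Thus, for all $x\ge0$,
$$u_\rho(x,k)\ge u_\rho(x+1,k-1)\ge u_\rho(x+2,k).$$

***Proof of (10):*** For $x\ge1$, (7) reads
$$d(x,k)=\mathbb E\,d(x+\xi,k-1)+O(r^{-3}),\qquad 0\le\mathbb E\xi=P/3\le0.7/r .$$
For $B(r)=1-\sqrt{\ell/r}$ we have
$$\mathbb EB(r+\xi)\le B(r)-\big(\tfrac38-0.35-O(1/\ell)\big)\sqrt\ell\,r^{-5/2}.$$
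Since $r^{-3}\le\delta^2\sqrt\ell\,r^{-5/2}$, the bound $|d|\le\delta B$ persists. At $x=0$ it is trivial.

If $x=0$ or $s\ge2r$, the second bound in (10) follows from the first. Otherwise (17) gives
$$|d(x,k)-d(y,k)|\le3\delta\,\Omega_0-2.1\,\delta s^{-2}+O(r^{-3})\le3\delta\,\Omega_0 .$$

***Proof of (9):*** Let $1\le x<y$. At $x$ use $-P^2/2\le-bP+b^2/2$ with $b=-\Phi_r$. At $y$ use the corresponding identity, with $b'$ equal to the value of $P$ there. By (7) and (18),
$$v(x,k)-v(y,k)\le\mathbb E\Phi(r+\xi,s+\xi')+\tfrac12b^2-\tfrac12b'^2+O(\delta^2/r^2).$$
Since $b'\Phi_s-b'^2/2\le\Phi_s^2/2$, the right side is at most
$$\Phi+\tfrac12\big(\Phi_{rr}+\Phi_{ss}-\Phi_r^2+\Phi_s^2\big)+O(\delta^2/r^2).$$
Put $g=(3+t^2)/2$. Then $\Phi_r=-g/r$ and $\Phi_s=g/s$, and
$$r^2\big(\Phi_{rr}+\Phi_{ss}-\Phi_r^2+\Phi_s^2\big)=-(g^2-\tfrac32)(1-t^2)-\tfrac12t^2-\tfrac32t^4\le-\tfrac12 .$$
This proves (9) for $x\ge1$.

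For $x=0$, use (8) and $v(y,k)=Av+O(s^{-2})$. They give
$$v(0,k)-v(y,k)\le\Phi(\ell,s)+\Phi_r(\ell,s)+\ell^{-1}+O(\ell^{-2}).$$
As $\Phi_r(\ell,s)\le-3/(2\ell)$, the proof is complete. ∎

## Appendix E: Proof of Lemma 7

We use a shooting argument. Put $f_j=u_1^*(j)-u_1^*(j+1)$ and $g_j=u_2^*(j)-u_2^*(j+1)$. Equation (8) holds if
$$f_0=K(\Delta)-\Delta,\qquad g_0=K(\Delta)+\Delta .$$
We shall choose $\Delta$ in $I=[-\frac1{2\ell},\frac1{2\ell}]$. For $j\ge1$, (3) becomes
$$\Lambda(-g_j)=-G(f_{j-1})g_{j-1},\qquad G(-g_j)f_j=\Lambda(f_{j-1}).$$
These equations determine $(f_j,g_j)$ successively and continuously in $\Delta$. With $\sigma_j=(f_j+g_j)/2$,
$$f_{j+1}=f_j\Big[1-\frac{f_j+2g_j}3+O(\sigma_j^2)\Big],\qquad g_{j+1}=g_j\Big[1-\frac{2f_j+g_j}3+O(\sigma_j^2)\Big].$$
Both sequences are therefore positive and decreasing. For $\omega_j=\ln(f_j/g_j)$,
$$\omega_{j+1}=\omega_j+\tfrac23\sigma_j\tanh(\omega_j/2)+O(\sigma_j^2).$$

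Fix a constant $B$ larger than six times the last implied constant. If $\omega_j>B\sigma_j$, then $\tanh(\omega_j/2)\ge B\sigma_j/4$, and so $\omega_{j+1}>\omega_j>B\sigma_{j+1}$. In the same way, the condition $\omega_j<-B\sigma_j$ persists.

The two sets of $\Delta$ for which these conditions eventually hold are disjoint and open in $I$. Each contains an endpoint of $I$, where $\omega_0$ is close to $\pm\ln3$. Since $I$ is connected, some $\Delta$ has $|\omega_j|\le B\sigma_j$ for all $j$.

For this $\Delta$ we have $f_j-g_j=O(\sigma_j^2)$, and hence
$$1/\sigma_{j+1}-1/\sigma_j=1+O(\sigma_j),\qquad 1/\sigma_0=\ell+O(1).$$
Therefore $(j+\ell)\sigma_j=1+O(1/\ell)$ uniformly in $j$, and $j\sigma_j\to1$. The decrements of $v^*$ and $d^*$ are $\sigma_j$ and $(f_j-g_j)/2$, which proves the lemma. ∎

## Appendix F: Proof of Lemma 8

We use induction on $k$. For the first bound in (12), read $s=r$ below.

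***Case 1: $s^2\le k/10$.*** This case does not occur at $k=1$. Write $T=T_{k-1}$. Then
$$T_k\ge T(1-0.006\,s^{-2}).\tag{19}$$
By the induction hypothesis, $|\nabla z|+|\nabla e|=O(Tr^{\gamma-1})$.

Let $P^*=\nabla v^*$ and $D^*=\nabla d^*$. Subtract the two copies of (7), using
$$P^2-P^{*2}=(P+P^*)\nabla z,\qquad PD-P^*D^*=P^*\nabla e+D\nabla z .$$
By (18) and Lemma 7, both $D$ and $D^*$ are $O(\delta/r)$. So for $x\ge1$,
$$z=Az-\tfrac12(P+P^*)\nabla z+O(\delta Tr^{\gamma-2}),\qquad e=Ae-\tfrac13P^*\nabla e+O(\delta Tr^{\gamma-2}).$$
These are expectations over signs, as in Appendix D. The means satisfy $rb\in[0.475,1.55]$ for $z$, and $rb\in[0,0.35]$ for $e$.

For $e$ we have $\gamma\big(\frac{\gamma-1}2+0.35\big)=-0.01$. Thus, for $x\ge1$,
$$|e(x,k)|\le T\big[r^\gamma-\ell^\gamma-(0.01-O(\delta))r^{\gamma-2}\big].$$
With (19) and $e(0,k)=0$, this proves the first bound in (12). The second follows from the first if $x=0$ or $s\ge2r$. Otherwise (17) and (19) give
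$$|e(x,k)-e(y,k)|\le3T\big[\Omega_\gamma-(0.7-O(\delta))s^{\gamma-2}\big]\le3T_k\Omega_\gamma .$$

For $z$, the range of the means gives
$$\mathcal L(s^\gamma-r^\gamma)\le0.11\,s^{\gamma-2}-0.0025\,r^{\gamma-2}.$$
Adding (17), we obtain for $1\le x<y$
$$|z(x,k)-z(y,k)|\le T\big[\Psi-0.59\,s^{\gamma-2}-(0.0025-O(\delta))r^{\gamma-2}\big].$$
Since $\Psi\le2s^\gamma$, (19) yields (11).

For $x=0$, (8) and Lemma 5 give
$$z(0,k)-z(1,k-1)=O(\ell^{-1})\,|e(1,k-1)|=O(T\ell^{\gamma-2}).$$
Since $\Psi_r(\ell,s)\le-\gamma\ell^{\gamma-1}$,
$$|z(0,k)-z(y,k)|\le T\big[\Psi(\ell,s)-\gamma\ell^{\gamma-1}+O(\ell^{\gamma-2})\big]\le T_k\Psi(\ell,s).$$
None of these steps depends on the value of $C_1$.

***Case 2: $s^2>k/10$.*** Here $T_ks^\gamma\ge C_1/2$. Lemmas 6 and 7 give
$$|e(x)|=O(\delta)\Big(1-\frac\ell r\Big),\qquad |e(x)-e(y)|=O(\delta)\,\Omega_0,\qquad |z(y-2)-z(y)|=O(1/s).$$
As $1-\ell/r\le10(1-(\ell/r)^\gamma)$, the first two estimates imply (12) for large $C_1$.

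Also, $\Psi(r,s)-\Psi(r,s-2)\ge4\gamma s^{\gamma-1}$. For large $C_1$, the third estimate therefore extends (11) from $(x,y-2)$ to $(x,y)$. Starting from Case 1, or from the trivial pair $y=x$, we obtain (11) for all $y$. ∎
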